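\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}

\title{A Moving-Average Proof of the Convergence Bounds for\\
Distributionally Robust Self-Paced Curriculum Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy trained along a curriculum of robustness budgets is ultimately judged at the target budget, which the curriculum may never reach. For the DR-SPCRL algorithm, Satheesh, Powell, and Aggarwal state finite-time bounds on the policy gradient and the value gap at that target. Their argument finds an approximate stationary point of a joint objective and carries its residual through both estimates. We give a simpler proof from one observation: the distance to the target budget is a moving average of the dual variables. Jensen's inequality then yields both error floors, and the value gap needs no nonconvex analysis. The theorem as printed is false, so we prove it with two corrections: the iterate is chosen at random, and the value gap involves the second moment of the dual variable instead of its squared mean. Counterexamples show that each correction is necessary. We retain the stated rates, step size, and range of horizons, sharpen the value-gap floor to its optimal constant, and cover the projection step of the algorithm.
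\end{abstract}

\section{Introduction}
Distributionally Robust Reinforcement Learning (DRRL) maximizes the worst-case return over all transition models within a radius $\epsilon$ of a nominal one. Because training at a large radius can be unstable, Satheesh, Powell, and Aggarwal \cite{spa} let the agent choose its own radius. Their algorithm, DR-SPCRL, pulls $\epsilon$ toward a target $\epsilon_{\mathrm{budget}}$ with a strength set by a pacing parameter $\alpha$, while the dual variable $\beta^*$ of the robust problem holds it back.

Their main theorem \cite[Theorems 5.1 and A.1]{spa} measures the cost of lagging behind the target. Let $J$ be the robust return and $C_\gamma=\gamma/(1-\gamma)$. Under the conditions recalled in Section~\ref{sec:problem}, the theorem asserts that after $T\ge4L^2$ steps of size $T^{-1/2}$,
\begin{align}
\E\|\nabla_\theta J(\theta_T,\epsilon_{\mathrm{budget}})\|
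&\le \cO(T^{-1/4})+\frac{L_\beta C_\gamma\,\E[\beta_T^*]}{2\alpha},\label{eq:printed1}\\
\E|J(\theta_T,\epsilon_{\mathrm{budget}})-J(\theta_T,\epsilon_T)|
&\le \cO(T^{-1/2})+\frac{C_\gamma^2(\E[\beta_T^*])^2}{2\alpha}\Bigl(1+\frac{L_\beta}{2\alpha}\Bigr),\label{eq:printed2}
\end{align}
with hidden constants determined by the smoothness $L$, the noise variance, and the initial objective gap. We call the last term of each bound its \emph{floor}.

\subsection{Challenges and Contributions}
The first difficulty is that \eqref{eq:printed1} and \eqref{eq:printed2} are false as written, so we cannot prove the literal statement. The argument in \cite{spa} concerns a uniformly random iterate, and replaces it by the last iterate only in its concluding paragraph. It also replaces $\E[(\beta^*)^2]$ by the smaller quantity $(\E[\beta^*])^2$. We prove the statement obtained by undoing these two substitutions.

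The second difficulty lies in the method. The original argument locates $\epsilon$ through an approximate first-order condition. The residual of that condition must be bounded by nonconvex optimization theory and substituted into both estimates, where it creates a cross term with $\beta^*$. Once $\epsilon$ is projected onto an interval, as it is in the algorithm, the residual need not even be small. We avoid it by reading the position of $\epsilon$ directly from its update rule.

Our contributions are the following:
\begin{itemize}
\item We derive both floors from one scalar inequality for moving averages (Lemma~\ref{lem:average}). No residual in $\epsilon$ and no cross term appear.
\item The same argument improves $L_\beta/(2\alpha)$ in \eqref{eq:printed2} to the optimal $L_\beta/(4\alpha)$. It bounds the value gap with or without projection and for any policy optimizer, and it gives a valid last-iterate version of that bound.
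\item We show that neither correction can be dropped (Proposition~\ref{prop:false}).
\end{itemize}

\section{Related Work}
\subsection{Curricula for Robust Reinforcement Learning}
DR-SPCRL combines self-paced reinforcement learning \cite{klink} with robust Markov decision processes \cite{iyengar,nilim}. It also resembles homotopy methods, which deform an easy objective into the target one \cite{gargiani,iwakiri}. The closest of these is the single-loop method of Iwakiri et al.\ \cite{iwakiri}. There the homotopy parameter is forced to decay geometrically, whereas here it tracks the dual variable and leaves a floor. The only earlier argument for \eqref{eq:printed1}--\eqref{eq:printed2} that we know is the one in \cite{spa}. We keep its two elementary Lipschitz estimates and replace its treatment of the curriculum.

\subsection{Nonconvex Stochastic Optimization}
Ghadimi and Lan \cite{gl} proved the $T^{-1/4}$ rate for a random iterate of the stochastic gradient method, and Davis and Drusvyatskiy \cite{dd} extended it to projected steps. This rate is the special case of the stationarity bound in which $J$ does not depend on $\epsilon$, so any proof of that bound must contain it. We reproduce their short calculations and claim no novelty for them. Drori and Shamir \cite[Theorem 1]{ds} showed that no such rate holds for a fixed iterate, and our first counterexample adapts their intermediate value argument. Applying convexity to a moving average is also a familiar device, for instance in compositional optimization \cite{wfl}. What we add is its application to the robustness budget.

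\section{Problem Formulation}\label{sec:problem}
\subsection{Distributionally Robust MDPs}
Consider an MDP with bounded rewards, discount factor $\gamma\in(0,1)$, and policies $\pi_\theta$ with $\theta\in\R^n$. Let $\mathcal P(\epsilon)$ consist of the kernels $P$ with $D_{\mathrm{KL}}(P(\cdot|s,a)\,\|\,P_0(\cdot|s,a))\le\epsilon$ for all $(s,a)$. The robust return $J(\theta,\epsilon)$ is the infimum of the return of $\pi_\theta$ over $\mathcal P(\epsilon)$. It is bounded and nonincreasing in $\epsilon$. We define the marginal cost of robustness $\beta^*(\theta,\epsilon)\ge0$ by
\begin{equation}\label{eq:envelope}
\partial_\epsilon J(\theta,\epsilon)=-C_\gamma\,\beta^*(\theta,\epsilon).
\end{equation}
This is the $\beta^*$ of \cite{spa}, the optimal dual variable averaged over the worst-case occupancy measure. Our proof uses only \eqref{eq:envelope}, but we verify the identification at the end of Appendix~\ref{app:further}.

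\subsection{The DR-SPCRL Iteration}
Write $b=\epsilon_{\mathrm{budget}}$, $z=(\theta,\epsilon)$, and $F(z)=J(\theta,\epsilon)-\alpha(\epsilon-b)^2$, where $\alpha>0$. As in \cite{spa}, the algorithm is modeled as stochastic gradient ascent on $F$:
\begin{equation}\label{eq:update}
z_{t+1}=\Pi_Z(z_t+\eta g_t),\qquad \eta=T^{-1/2},\qquad Z=\R^n\times I,
\end{equation}
started from a point $z_0\in Z$ with $0\le\epsilon_0\le b$. Here $\Pi_Z$ is the Euclidean projection. We allow two choices of $I$.
\begin{itemize}
\item $I=\R$ is the unprojected recursion analyzed in \cite{spa}. In this case $J$ is understood to extend to negative $\epsilon$ with $\beta^*\ge0$ and $\sup F<\infty$.
\item $I=[\epsilon_{\min},b]$, with $0\le\epsilon_{\min}<b$, includes the projection onto $[0,b]$ in \cite[Algorithm 1]{spa}. We permit $\epsilon_{\min}>0$ because KL dual variables typically diverge as $\epsilon\to0$.
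\end{itemize}
The hypotheses are those of \cite[Theorem A.1]{spa}. With $\E_t=\E[\,\cdot\mid z_t]$, they read:
\begin{itemize}
\item[(A1)] $\nabla F$ is $L$-Lipschitz on $Z$, where $L>0$.
\item[(A2)] $\E_t g_t=\nabla F(z_t)$ and $\E_t\|g_t-\nabla F(z_t)\|^2\le\sigma^2$.
\item[(A3)] $\nabla J(\theta,\epsilon)$ is $L_\beta$-Lipschitz in $\epsilon$.
\end{itemize}
By (A1), (A2), and induction, every $z_t$ has a finite second moment, so all expectations below are finite. We put $\beta_t^*=\beta^*(z_t)$ and $\Delta=\sup_ZF-F(z_0)$. The initial gap is written $F(z_0)-F_{\inf}$ in \cite{spa}, which is the sign convention for descent; $\Delta$ is its counterpart for ascent.

\section{Method}\label{sec:method}
Define the \emph{lag} of the curriculum, the rescaled dual variable, and a weight by
\[
d_t=b-\epsilon_t,\qquad v_t=\frac{C_\gamma\beta_t^*}{2\alpha},\qquad q=2\alpha\eta.
\]
By \eqref{eq:envelope} and (A2), the $\epsilon$-coordinate of $g_t$ is $2\alpha(d_t-v_t)+\zeta_t$, where $\E_t\zeta_t=0$ and $\E_t\zeta_t^2\le\sigma^2$. Since $b\in I$, projecting onto $I$ cannot increase the distance to $b$. Hence
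\begin{equation}\label{eq:ema}
|d_{t+1}|\le\bigl|(1-q)\,d_t+q\,v_t-\eta\zeta_t\bigr|.
\end{equation}
Up to noise and clipping, the lag is therefore an exponential moving average of $v_t$, however the policy moves. Averaging does not increase the mean of a convex function, so the first two moments of $|d_t|$ should be at most those of $v_t$ over a long run. These two moments are the two floors.

\section{Theoretical Analysis}\label{sec:theory}
Let $\tau$ be uniform on $\{0,\dots,T-1\}$ and independent of the run. Thus $z_\tau$ is the final point of a run stopped at a uniformly random time.

\begin{theorem}[Finite-Time Bounds, Corrected Form]\label{thm:main}
Assume \emph{(A1)--(A3)} and $T\ge4L^2$. For either choice of $I$, the iteration \eqref{eq:update} satisfies:
\begin{enumerate}
\item \textbf{Stationarity at the target budget:}
\[
\E\|\nabla_\theta J(\theta_\tau,b)\|\le\cO(T^{-1/4})+\frac{L_\beta C_\gamma\,\E[\beta_\tau^*]}{2\alpha}.
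\]
\item \textbf{Value gap:}
\[
\E|J(\theta_\tau,b)-J(\theta_\tau,\epsilon_\tau)|\le\cO(T^{-1/2})+\frac{C_\gamma^2\,\E[(\beta_\tau^*)^2]}{2\alpha}\Bigl(1+\frac{L_\beta}{4\alpha}\Bigr).
\]
\end{enumerate}
Besides the fixed parameters $\alpha$, $b$, and $L_\beta$, the hidden constants depend only on $L$, $\sigma$, and $\Delta$ in item 1, and only on $\sigma$ in item 2.
\end{theorem}

The proof is in Appendix~\ref{app:proof}. We apply Jensen's inequality to \eqref{eq:ema} and sum over $t$. The test function $x^2$ gives item 2. A smoothed $|x|$, together with the classical bound on the policy gradient, gives item 1.

The floor in item 2 is attained. Take $I=[0,b]$, $J=-2\alpha b\epsilon-L_\beta\epsilon^2/2$, $\epsilon_0=0$, and exact gradients. The iterates never move, and both the gap and the floor equal $(2\alpha+L_\beta/2)b^2$.

\begin{corollary}[Last Iterate and Other Optimizers]\label{cor:last}
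Item 2 holds at $z_T$ if $\E[(\beta_\tau^*)^2]$ is replaced by $\max_{t\le T}\E[(\beta_t^*)^2]$. Both versions of item 2 remain true for any rule of updating $\theta_t$, as long as the $\epsilon$-coordinate obeys \eqref{eq:update} and \emph{(A2)}.
\end{corollary}

\begin{proposition}[Both Corrections Are Necessary]\label{prop:false}
There are instances satisfying \emph{(A1)--(A3)}, with bounded policy gradients, in which:
\begin{enumerate}
\item[(a)] both \eqref{eq:printed1} and \eqref{eq:printed2} fail, even with $\E[(\beta_T^*)^2]$ in place of $(\E[\beta_T^*])^2$;
\item[(b)] \eqref{eq:printed2} fails both at $z_T$ and at $z_\tau$.
\end{enumerate}
In each case the left side exceeds the floor by a positive constant for infinitely many $T$, while $F$, $F(z_0)$, $L$, $\sigma$, $\alpha$, $b$, and $L_\beta$ do not depend on $T$.
\end{proposition}

Both results are proved in Appendix~\ref{app:further}.

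\paragraph{Comparison with the original argument.}
The argument in \cite{spa} writes $d_\tau=v_\tau+\xi/(2\alpha)$, where $\xi=\partial_\epsilon F(z_\tau)$ is controlled through the ascent of $F$. The value gap then contains the term $\E[v_\tau|\xi|]$, for which Cauchy--Schwarz gives only $\cO(T^{-1/4})$. When $I=\R$ and $L_\beta>0$, this term can be absorbed by Young's inequality. That repair gives remainders that do not involve $b$, but it enlarges the floor, and its constant diverges as $L_\beta\to0$. It also makes the value gap depend on the convergence of the policy. Our proof omits this chain of estimates altogether.

\section{Conclusion and Future Work}
The two error floors of DR-SPCRL come from the first two moments of a moving average. This gives a short proof of the corrected convergence theorem and separates the value gap from policy optimization. Like \cite{spa}, we assume unbiased estimates of the dual variable. A learned dual network is generally biased, and bounding that bias is a natural next step. It would also be useful to identify policy classes for which stationarity does hold at the last iterate.

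\appendix
\section{Theoretical Analysis}\label{app:proof}

\begin{lemma}[Averaging]\label{lem:average}
Suppose $q\le1$, and let $\varphi:\R\to[0,\infty)$ be even with $0\le\varphi''\le M$. Then
\[
\E\varphi(d_\tau)\le\E\varphi(v_\tau)+\frac{\varphi(d_0)+M\sigma^2/2}{2\alpha\sqrt T}.
\]
\end{lemma}

\begin{proof}
Since $\varphi(x)$ is nondecreasing in $|x|$, we may apply it to \eqref{eq:ema}. A Taylor expansion in the centered noise, followed by convexity, gives
\begin{equation}\label{eq:step}
\E_t\varphi(d_{t+1})\le\varphi\bigl((1-q)d_t+qv_t\bigr)+\frac{M\sigma^2}{2T}
\le(1-q)\varphi(d_t)+q\varphi(v_t)+\frac{M\sigma^2}{2T}.
\end{equation}
Take expectations, sum over $t<T$, drop $\E\varphi(d_T)\ge0$, and divide by $qT=2\alpha\sqrt T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply the lemma to $\sqrt{x^2+\eta}$, which lies between $|x|$ and $|x|+T^{-1/4}$ and has $M=T^{1/4}$, and then to $x^2$. Since $v_\tau\ge0$ and $|d_0|\le b$,
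\begin{equation}\label{eq:moments}
\E|d_\tau|\le\E v_\tau+\cO(T^{-1/4}),\qquad \E d_\tau^2\le\E v_\tau^2+\cO(T^{-1/2}).
\end{equation}
The condition $q\le1$ costs nothing. If $I=\R$, letting $\epsilon\to\infty$ in $\partial_\epsilon F\le-2\alpha(\epsilon-b)$ shows that $2\alpha\le L$, so $q\le1/2$. If $I$ is compact and $q>1$, then \eqref{eq:moments} follows from $|d_\tau|\le qb$ and $d_\tau^2\le qb^2$.

\emph{Item 2.} The function $J(\theta_\tau,\cdot)$ has slope $-2\alpha v_\tau$ at $\epsilon_\tau$, so (A3) gives
\begin{equation}\label{eq:gap}
|J(\theta_\tau,b)-J(\theta_\tau,\epsilon_\tau)|\le2\alpha v_\tau|d_\tau|+\tfrac{L_\beta}{2}d_\tau^2
\le\alpha v_\tau^2+\bigl(\alpha+\tfrac{L_\beta}{2}\bigr)d_\tau^2.
\end{equation}
By \eqref{eq:moments}, the expectation is at most $(2\alpha+L_\beta/2)\,\E v_\tau^2+\cO(T^{-1/2})$, which is item 2.

\emph{Item 1.} Since $\nabla_\theta J=\nabla_\theta F$, (A3) gives
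\[
\|\nabla_\theta J(\theta_\tau,b)\|\le\|\nabla_\theta F(z_\tau)\|+L_\beta|d_\tau|.
\]
In view of \eqref{eq:moments}, it suffices to prove the classical estimate $\E\|\nabla_\theta F(z_\tau)\|^2=\cO(T^{-1/2})$. For $I=\R$ we argue as in \cite{gl}. By (A1), (A2), and $L\eta\le1$,
\[
\E_tF(z_{t+1})-F(z_t)\ge\eta\|\nabla F(z_t)\|^2-\frac{L\eta^2}{2}\E_t\|g_t\|^2
\ge\frac\eta2\|\nabla_\theta F(z_t)\|^2-\frac{L\sigma^2}{2T},
\]
and summing gives $\E\|\nabla_\theta F(z_\tau)\|^2\le(2\Delta+L\sigma^2)/\sqrt T$. For compact $I$, use Lemma~\ref{lem:projected} instead.
\end{proof}

The proof for the recursion analyzed in \cite{spa} is now complete. The next lemma serves only to extend item 1 to the projected algorithm. Its proof is the argument of \cite[Lemmas 2.3 and 2.7]{dd}.

\begin{lemma}[Projected Steps]\label{lem:projected}
Under \emph{(A1)}, \emph{(A2)}, and $T\ge4L^2$, we have $\E\|\nabla_\theta F(z_\tau)\|^2\le9(\Delta+L\sigma^2)/\sqrt T$.
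\end{lemma}

\begin{proof}
For $z\in Z$ let $\Phi(z)=\max_{y\in Z}\{F(y)-L\|y-z\|^2\}$, so that $F\le\Phi\le\sup F$. The maximand is strongly concave. Let $y_t$ be its maximizer at $z=z_t$, and put $w_t=y_t-z_t$. The optimality condition is
\[
y_t=\Pi_Z\bigl(y_t+\eta(\nabla F(y_t)-2Lw_t)\bigr).
\]
Since $\theta$ is unconstrained, $\|\nabla_\theta F(y_t)\|\le2L\|w_t\|$, and so $\|\nabla_\theta F(z_t)\|\le3L\|w_t\|$. Since $\Pi_Z$ is nonexpansive and $2L\eta\le1$,
\[
\E_t\|y_t-z_{t+1}\|^2\le\bigl\|(1-2L\eta)w_t+\eta(\nabla F(y_t)-\nabla F(z_t))\bigr\|^2+\frac{\sigma^2}{T}
\le(1-L\eta)\|w_t\|^2+\frac{\sigma^2}{T}.
\]
Taking $y=y_t$ in the definition of $\Phi(z_{t+1})$ gives $\E_t\Phi(z_{t+1})\ge\Phi(z_t)+L^2\eta\|w_t\|^2-L\sigma^2/T$. Summing yields $L^2\,\E\|w_\tau\|^2\le(\Delta+L\sigma^2)/\sqrt T$.
\end{proof}

\section{Further Results}\label{app:further}

\paragraph{Proof of Corollary~\ref{cor:last}.}
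If $q\le1$, iterate \eqref{eq:step} with $\varphi(x)=x^2$ and use $(1-q)^T\le1/(qT)$ to obtain
\[
\E d_T^2\le\max_{t<T}\E v_t^2+\frac{b^2+\sigma^2}{2\alpha\sqrt T}.
\]
If $q>1$, then $I$ is compact and $d_T^2\le qb^2$. In both cases, apply \eqref{eq:gap} at time $T$. The update of $\theta_t$ entered \eqref{eq:ema}--\eqref{eq:gap} only through the finiteness of $\E v_t^2$, and the bounds are trivial when that fails. \qed

\paragraph{Proof of Proposition~\ref{prop:false}(a).}
Take $\gamma=\alpha=1/2$, $b=2$, $I=[0,2]$, and exact gradients. With $\ell(\theta)=1/(1+e^{-\theta})$ and $c\in\{0,1/10\}$, let
\[
J(\theta,\epsilon)=\ell(\theta)+c\,(1-\ell(\theta))(2-\epsilon).
\]
Then (A1)--(A3) hold with $\sigma=0$ and $L_\beta=c/4$, and $\beta^*=c(1-\ell(\theta))$. For $c=0$, this is the robust return of a softmax policy in an MDP with one state and two actions, whose rewards are $1/2$ and $0$. For $c=1/10$ we claim only that the hypotheses hold.

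Given $\theta_0$, start from the lag $d_0=\beta_0^*+\sqrt{(\beta_0^*)^2+2\ell(\theta_0)}\in[\beta_0^*,2]$, which makes $F(z_0)=0$. The projection never acts, and
\[
\theta_{t+1}=\theta_t+\eta\,\ell'(\theta_t)(1-cd_t),\qquad d_{t+1}=(1-\eta)d_t+\eta\beta_t^*.
\]
Each step increases $\theta$, by at most $\eta/4$, and $\theta_T$ is continuous in $\theta_0$. By the intermediate value theorem, for each $T$ some $\theta_0$ gives $\theta_T=0$. The left side of \eqref{eq:printed1} is then $\ell'(0)=1/4$, while its floor is $c^2/8\le1/800$. So \eqref{eq:printed1} fails for both values of $c$.

For \eqref{eq:printed2}, take $c=1/10$ and $T=k^2$. The excess $x_t=d_t-\beta_t^*$ satisfies
\[
x_0\ge0,\qquad x_{t+1}=(1-\eta)x_t+(\beta_t^*-\beta_{t+1}^*),
\]
and $\beta_t^*$ is decreasing. During the last $k$ steps $\theta_t\in[-1/4,0]$, where $\ell'\ge1/5$. In those steps $\theta_{t+1}-\theta_t\ge4\eta/25$, and so $\beta_t^*-\beta_{t+1}^*\ge4c\eta/125$. It follows that
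\[
x_T\ge\frac{4c}{125}\bigl(1-(1-1/k)^k\bigr)\ge\frac{4c}{125}\cdot\frac58=\frac1{500}.
\]
The value gap is $\beta_T^*d_T$ and the floor is $(\beta_T^*)^2(1+c/4)$, with $\beta_T^*=1/20$. Their difference is $\frac1{20}(x_T-\frac1{800})\ge\frac1{20}(\frac1{500}-\frac1{800})>0$. The run is deterministic, so the second moment of $\beta_T^*$ equals its squared mean. \qed

\paragraph{Proof of Proposition~\ref{prop:false}(b).}
Take $\gamma=1/2$ and a compact $I$. Let $p:I\to[0,1]$ be $C^2$ with $m\le-p'\le1.1\,m$ for some $m>0$. One choice is $p(\epsilon)=1-\epsilon$ on $[0,1]$. With $h(\theta)=\sin^2(\theta/2)$ and $\theta^+=\max(\theta,0)$, let
\[
J(\theta,\epsilon)=h(\theta)+h(\theta^+)\,p(\epsilon),\qquad\text{so that}\qquad\beta^*=h(\theta^+)\,|p'(\epsilon)|.
\]
The gradient of $J$ is bounded and Lipschitz. Fix $\alpha\ge L_\beta$ so large that $1.1\,m/(2\alpha)$ is at most the length of $I$, and let $T\ge4\alpha^2$. Start at $(0,\epsilon_{\min})$, where $\nabla_\theta J=0$. Let the first estimate of the policy gradient be $\pm1$ with equal probability, and let all other estimates be exact. Then (A2) holds with $\sigma=1$. The projection never acts, and $d_{t+1}=(1-q)d_t+qv_t$.

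If the sign is negative, $\theta_t$ stays in $(-\pi,0]$ and $\beta_t^*=0$. Hence $\E[\beta_t^*]\le0.55\,m$ for every $t$. At time $T$ or $\tau$, the floor in \eqref{eq:printed2} is therefore at most
\[
\frac{(0.55\,m)^2}{2\alpha}\cdot\frac32<0.23\,\frac{m^2}{\alpha}.
\]
If the sign is positive, then $\theta_1=\eta$, and for $t\ge1$ we have $\theta_t\in(0,\pi)$ and
\[
\frac\eta\pi\min(\theta_t,\pi-\theta_t)\le\frac\eta2\sin\theta_t\le\theta_{t+1}-\theta_t\le\eta\sin\theta_t.
\]
Thus $h(\theta_t)\ge1-\eta$ from some time $\cO(\sqrt T\log T)$ onward. After $\cO(\sqrt T\log T)$ further steps, $d_t\ge(1-\eta)^2m/(2\alpha)$. From then on the value gap is at least $h(\theta_t)\,m\,d_t\ge(1-\eta)^3m^2/(2\alpha)$. At time $T$ or $\tau$, the expected gap is therefore at least $(0.25-o(1))\,m^2/\alpha$, which exceeds the floor. \qed

\medskip
This failure also occurs in an MDP with KL uncertainty. From the initial state, play three actions with probabilities $h(\theta)/2$, $h(\theta^+)/2$, and the remainder. The first pays $2$, the third pays $0$, and both lead to an absorbing state with reward $0$. The second pays $0$ and nominally leads, with equal probability, to that state or to an absorbing state with reward $2$. The robust return is the function $J$ above, where $p(\epsilon)<1/2$ solves $D_{\mathrm{KL}}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(1/2))=\epsilon$. This $p$ meets our conditions on any sufficiently short interval $I$ around a point of $(0,\log2)$.

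\paragraph{The marginal cost is the averaged dual variable.}
We check that \eqref{eq:envelope} agrees with the definition in \cite{spa}, by an envelope argument in the style of \cite{ms}. Fix $\theta$ and an interior point $\epsilon>0$ of $I$; at the endpoints, $\beta^*$ is determined by continuity. Let $V$ be the robust value function at radius $\epsilon$. For $x>0$, let $Q_x$ be a kernel attaining
\[
\psi_{s,a}(x)=\min\bigl\{\E_pV:\ D_{\mathrm{KL}}(p\,\|\,P_0(\cdot|s,a))\le x\bigr\}.
\]
We use two standard facts \cite{iyengar,nilim,hh}. First, by the robust Bellman equation, $V$ is the value of $\pi_\theta$ under $Q_\epsilon$. Second, by KL duality,
\[
\psi_{s,a}(x)=\max_{\beta\ge0}\bigl\{-\beta\log\E_{P_0(\cdot|s,a)}e^{-V/\beta}-\beta x\bigr\},
\]
where the maximand is extended to $\beta=0$ by continuity. The maximand is strictly concave, or else linear with slope $-x$, so its maximizer is unique. Write $\beta^*(s,a)$ for the maximizer at $x=\epsilon$. Then $\psi_{s,a}$ is convex and $\psi_{s,a}'(\epsilon)=-\beta^*(s,a)$.

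By convexity of the divergence, $(1-\lambda)Q_\epsilon+\lambda Q_x$ lies in $\mathcal P(\epsilon+\lambda(x-\epsilon))$ for $\lambda\in[0,1]$. Let $\mu_\lambda$ be the normalized discounted occupancy measure of $\pi_\theta$ under this kernel. Telescoping $V$ along its trajectories gives
\[
J(\theta,\epsilon+\lambda(x-\epsilon))-J(\theta,\epsilon)\le\lambda C_\gamma\,\E_{\mu_\lambda}[\psi_{s,a}(x)-\psi_{s,a}(\epsilon)].
\]
Divide by $\lambda$ and let $\lambda\downarrow0$, so that $\mu_\lambda\to\mu_0$ in total variation. Then divide by $x-\epsilon$ and let $x\to\epsilon$ from each side. Dominated convergence applies because the $\psi_{s,a}$ are convex and uniformly bounded. The two resulting inequalities give $\partial_\epsilon J=-C_\gamma\,\E_{\mu_0}[\beta^*(s,a)]$, as required.

\end{document}
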